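# A line search with intermediate points that makes the restarted Fletcher–Reeves method a universal accelerated method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fletcher–Reeves (FR) conjugate gradient method is optimal on convex quadratics, but with the usual line searches it has no accelerated guarantee on general smooth convex functions. Armand showed that an intermediate point of the line search can be used to compute the conjugate gradient parameter. Here such a point supplies the gradient for the whole FR update. We give line search rules and a restart test that use no problem constant and that reproduce linear conjugate gradients on convex quadratics. Suppose that $f$ is convex, that its subgradient is globally Hölder continuous with exponent $\nu\in[0,1]$, and that it grows with order $p>1$ around a unique minimizer. Then the number of evaluations has the same order as for the optimal methods tuned to these data. In particular, it is $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ for smooth strongly convex functions. If growth is replaced by boundedness of the level sets, the bound is $O(\varepsilon^{-2/(1+3\nu)})$, with the radius of the initial level set in place of the initial distance. If $f$ is nonconvex and bounded below, and $\nu>0$, the same algorithm finds an $\varepsilon$-stationary point in $O(\varepsilon^{-(1+\nu)/\nu})$ evaluations.

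**Key words.** unconstrained optimization, conjugate gradient method, line search algorithm, acceleration, evaluation complexity

**AMS subject classification.** 90C25, 90C30, 90C60, 65K05

## 1 Introduction

To minimize a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$, the FR method [5] performs line searches along the directions
$$d_0=-g_0,\qquad d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,d_{k-1},\tag{1.1}$$
where $g_k=g(x_k)$. In terms of $w_k=d_k/\|g_k\|^2$, this reads
$$w_k=w_{k-1}-g_k/\|g_k\|^2.\tag{1.2}$$
After an exact line search one has $g_k^\top w_k=-1$. The Wolfe conditions on a point $z=x_k+sw_k$, with both constants equal to $1/4$, are then
$$f(z)\le f(x_k)-s/4\quad\text{and}\quad g(z)^\top w_k\ge-1/4.\tag{1.3}$$

On a convex quadratic, exact line searches give the linear conjugate gradient (CG) method [8]. It needs no information on the spectrum and no method that moves in the span of its gradients decreases $f$ faster. This does not extend to other convex functions. Nemirovsky and Yudin [17] showed that the classical nonlinear CG methods miss the accelerated rate. Das Gupta, Freund, Sun and Taylor [3] give strongly convex examples on which FR and the Polak–Ribière–Polyak method do no better than steepest descent.

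The closest remedy is the method C+AG of Karimi and Vavasis [11]. It monitors CG with an estimate sequence and switches to Nesterov's method [18] when progress is insufficient. It reduces to linear CG on quadratics and is optimal on smooth convex functions. Its accelerated linear rate requires the modulus of strong convexity as an input, and its analysis requires a Lipschitz gradient. Subspace methods can dispense with such constants, but they solve a minimization problem in several variables at each iteration, see [4, 12, 15]. Outside the CG family, methods that adapt to unknown smoothness or growth are known, see [19, 20] and the recent papers [9, 13, 22].

This paper shows that the recurrence (1.2) can itself adapt to both, while remaining linear CG on quadratics. The starting point is Armand's paper [1]. It relaxes the decrease condition of the line search and, in the nonconvex case, computes the CG parameter from an intermediate point. A related distinction between the iterates and the points used in the update appears in [7]. We take the entire update (1.2) at an intermediate point, and we allow the decrease condition to be met on the next search line. No descent condition is imposed on the directions. The orders of complexity that we obtain are known to be attainable by other methods. What is new is that a single FR recurrence attains them, with no estimate sequence and no estimate of any constant.

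Several ingredients are borrowed. Taking the gradient ahead of the iterate is Nesterov's idea [18]. Null steps, and restarts governed by the norm of an aggregated direction, come from the conjugate subgradient methods of Lemaréchal [14] and Wolfe [21]. The step (2.1) below is a doubled Polyak step, whose relation to linear CG is studied in [6]. The restart test is a variant of the test for loss of independence in [10].

Section 2 describes the line search and its elementary properties. Section 3 applies it to the FR method. We treat quadratics in Proposition 3.1, convex functions in Theorem 3.5, which is the main result, and nonconvex functions in Theorem 3.7.

## 2 The line search algorithm

The line search receives a point $x$, a direction $w$ and a trial step length $t>0$. It returns a new point $x^+$, an intermediate point $\bar x$ on the line $x+\mathbb Rw$, and a new trial length $t^+\in\{2t,t/2\}$. For a point $y$ and a number $F\ge0$, put
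$$P(y,F)=y-2F\,g(y)/\|g(y)\|^2.\tag{2.1}$$
We say that *$y$ fails for $F$* if $f(P(y,F))>f(y)-F$. No point fails for $F=0$.

The algorithm first tries a quadratic interpolation. If this is rejected, it examines $y=x+tw$. When the slope at $y$ is still steep, it moves to $y$ and keeps the direction. Otherwise, let $F$ be the amount by which $y$ violates the decrease condition in (1.3). Either $P(y,F)$ repairs the violation, or $y$ fails for $F$. A failure is also useful, because it bounds $\|g(y)\|$ in terms of $F$.

**Assumption 2.1** *The function $f$ has a finite infimum $f_*$. Either $f$ is differentiable and $g$ is its gradient, or $f$ is convex and $g(x)$ is a subgradient at $x$. There are $M>0$ and $\nu\in[0,1]$ such that $\|g(x)-g(y)\|\le M\|x-y\|^\nu$ for all $x,y\in\mathbb R^n$ and all choices of subgradients, with $0^0=1$.*

By the mean value theorem, or by the subgradient inequality, this implies
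$$f(z)\le f(y)+g(y)^\top(z-y)+M\|z-y\|^{1+\nu}\quad\text{for all }y,z.\tag{2.2}$$

The whole minimization stops as soon as a zero gradient is met.

---

**LINE SEARCH STEP**

1. Set $y=x+tw$, $\sigma=g(y)^\top w$ and $e=f(x)-f(y)+t\sigma$. If $e<0$, replace $w$ by $0$, so that $y=x$ and $\sigma=e=0$.

2. If the previous step was not a null step, $e>0$ and $s:=t-\sigma t^2/(2e)>0$, set $z=x+sw$ and test the three conditions
   - $f(z)\le f(x)-s/4$,
   - $g(z)^\top w\ge-1/4$,
   - $s\ge t$, or $z$ fails for $t/2$.

   If all three hold, return $x^+=\bar x=z$, with $t^+=2t$ if $s\ge t$ and $t^+=t/2$ otherwise (*interpolation step*).

3. If $\sigma<-1/4$, return $x^+=\bar x=y$ and $t^+=2t$ (*forward step*).

4. Set $\bar x=y$ and $F=\max\{0,\ f(y)-f(x)+t/4\}$.
   - If $y$ does not fail for $F$, return $x^+=P(y,F)$ and $t^+=2t$ (*serious step*).
   - Otherwise return as $x^+$ whichever of $x$ and $y$ has the lower value, with $t^+=t/2$ (*null step*).

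---

A step uses at most four evaluations of the pair $(f,g)$. The number $s$ minimizes the quadratic that interpolates $f(x)$, $f(y)$ and the slope at $y$. The case $e<0$ cannot occur when $f$ is convex. We call a step a *doubling* or a *halving* according to the value of $t^+$.

Write $\bar x=x+\tau w$, where $\tau=s$ for an interpolation step and $\tau=t$ otherwise. Put
$$\bar g=g(\bar x),\qquad \bar\sigma=\bar g^\top w,\qquad u=1+\max\{\bar\sigma,0\}.$$
The new direction is
$$w^+=w-\gamma\bar g,\qquad \gamma=\begin{cases}0&\text{for a forward step,}\\ \|\bar g\|^{-2}&\text{otherwise.}\end{cases}\tag{2.3}$$
Thus a forward step continues the search along the same line, and every other step applies (1.2) at $\bar x$. For a serious step one has $x^+=(y-2Fw)+2Fw^+$. Consecutive search lines therefore meet, as in the classical method, but they need not meet where the gradient was taken.

**Lemma 2.2** *Under Assumption 2.1, every step has the following properties.*

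*(i) $f(x^+)\le\min\{f(x),f(\bar x)\}$. The decrease $f(x)-f(x^+)$ is at least $t/4$ for a doubling, and at least $\tau/4$ for an interpolation step.*

*(ii) $\|w^+\|^2=\|w\|^2+\gamma(1-2\bar\sigma)\le\|w\|^2+\gamma(4-2u)$.*

*(iii) For a halving, $(\|\bar g\|/2)^{1+\nu}\le M(tu)^\nu$.*

*(iv) If $f$ is convex and $x_*$ is a minimizer, then*
$$(x^+-x_*)^\top w^+\le(x-x_*)^\top w+\tau\|w\|^2+\gamma\big(\tau u-(f(x^+)-f_*)\big).$$

**Proof.** After Step 1 one has $e\ge0$. For a forward step this gives $f(y)\le f(x)+t\sigma<f(x)-t/4$. The remaining cases of (i) follow directly from the tests.

The identity in (ii) follows from (2.3). The inequality holds because $\bar\sigma\ge-1/4$ whenever $\gamma\ne0$.

In Step 4, the relations $e\ge0$ and $\sigma\ge-1/4$ give
$$0\le F\le t(\sigma+1/4)\le tu.\tag{2.4}$$
So at any halving, $\bar x$ fails for some $F\in(0,tu]$. By (2.2), this implies $F<M(2F/\|\bar g\|)^{1+\nu}$, and (iii) follows.

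For (iv), let $D=(x^+-x_*)^\top w^+-(x-x_*)^\top w$. Convexity and (i) give $\bar g^\top(\bar x-x_*)\ge f(x^+)-f_*$. Hence
$$D\le w^\top(x^+-x)+\gamma\,\bar g^\top(\bar x-x^+)-\gamma(f(x^+)-f_*).$$
The sum of the first two terms on the right is $\tau\|w\|^2$ if $x^+=\bar x$, and $\gamma\tau\bar\sigma$ if $x^+=x$. For a serious step it is $t\|w\|^2+2\gamma F(1-\sigma)$. If $\sigma>1$, then $2F(1-\sigma)\le0$. Otherwise (2.4) gives
$$2F(1-\sigma)\le2t(\sigma+\tfrac14)(1-\sigma)\le t.$$
In each case the sum is at most $\tau\|w\|^2+\gamma\tau u$. $\square$

Now consider successive steps $k=0,1,\dots$, and put $\delta_k=f(x_k)-f_*$. We assume $\delta_0>0$ and write $\log^+a=\max\{0,\log_2a\}$.

**Proposition 2.3** *Under Assumption 2.1, the following hold for any choice of directions.*

*(i) The sequence $\max\{t_k,8\delta_k\}$ is nonincreasing. It is halved by every step with $t_k>16\delta_k$.*

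*(ii) Fix $j$. Among the steps $k\ge j$, those with $t_k>16\delta_j$ come first and are halvings. Over the remaining ones, $\sum t_k\le44\delta_j$ and $\sum\tau_k\le48\delta_j$.*

*(iii) If $H$ of the first $N$ steps are halvings, then $N\le2H+3+\log^+(\delta_0/t_0)$.*

**Proof.** By Lemma 2.2 (i), a doubling satisfies $t_k\le4(\delta_k-\delta_{k+1})$, and so $t_{k+1}\le8\delta_k$. This proves (i) and the first claim of (ii).

It also shows that $t_{k+1}\le t_k/2+6(\delta_k-\delta_{k+1})$ at every step. Summing from the first index with $t_k\le16\delta_j$ gives $\sum t_k\le32\delta_j+12\delta_j$. The lengths $\tau_k$ of the interpolation steps add up to at most $4\delta_j$, and $\tau_k=t_k$ for the other steps.

Finally, (iii) follows from $2^{N-2H}t_0=t_N\le\max\{t_0,8\delta_0\}$. $\square$

In particular, only finitely many forward steps can be taken in a row.

## 3 Application to the FR conjugate gradient method

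The steps are grouped in *cycles*. A cycle closes when the norm of the direction reaches twice the value at which the previous cycle closed. The method then checks whether the gradients of the cycle were nearly independent, and restarts if they were not.

---

**FR ALGORITHM**

Choose $x_0$ and any $t_0>0$. Set $w_0=-g(x_0)/\|g(x_0)\|^2$, $\Omega=\|w_0\|$ and $j=0$. For $k=0,1,\dots$:

1. Apply the line search step to $(x_k,w_k,t_k)$. This gives $x_{k+1}$, $t_{k+1}$, $\bar x_k$, and $w_k^+$ by (2.3).

2. If $\|w_k^+\|<2\Omega$, set $w_{k+1}=w_k^+$.

3. Otherwise close the cycle. With sums over $i=j,\dots,k$, put $S=\sum\gamma_i$ and $q=\sum\gamma_i\bar g_i$, and test
$$\|q\|^2\le2S\quad\text{and}\quad\sum\gamma_i\big(f(\bar x_i)+\bar g_i^\top(x_j-\bar x_i)\big)\ge Sf(x_{k+1}).\tag{3.1}$$
Set $w_{k+1}=w_k^+$ if (3.1) holds, and $w_{k+1}=0$ otherwise (*restart*). Then set $\Omega=\|w_k^+\|$ and $j=k+1$.

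---

The sums in (3.1) can be accumulated, so a fixed number of vectors is stored. The step that follows a restart produces a steepest descent direction.

**Proposition 3.1** *Let $f$ be a convex quadratic that is bounded below. Then every step is an interpolation step, no restart occurs, and $\{x_k\}$ is the linear CG sequence.*

**Proof.** We use the standard properties of linear CG [8]: the gradients are mutually orthogonal, and each is orthogonal to all earlier directions. Let $A$ be the Hessian.

Suppose that $x_k$ is the CG iterate and $w_k=d_k/\|g_k\|^2$. Then $g_k^\top w_k=-1$, and $w_k^\top Aw_k>0$ because $f$ is bounded below. Hence $e>0$ and the interpolation is exact. The point $z$ is the next CG iterate, $f(z)=f(x_k)-s/2$, and $\bar g=g(z)$ is orthogonal to $w_k$.

Assume $\bar g\neq0$. With $v=sw_k$ one has $v^\top Av=s$ and $\bar g^\top Av=\bar g^\top(\bar g-g_k)=\|\bar g\|^2$. The Cauchy–Schwarz inequality gives $\bar g^\top A\bar g\ge\|\bar g\|^4/s$. If $s<t$, it follows that
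$$f(P(z,t/2))\ge f(z)-t+\frac{t^2}{2s}>f(z)-\frac t2.$$
So $z$ is accepted in all cases, and (2.3) coincides with (1.2).

When a cycle closes, orthogonality gives $\|q\|^2=S$ and $\bar g_i^\top(x_j-\bar x_i)=0$. Since $f(\bar x_i)\ge f(x_{k+1})$, the test (3.1) holds. $\square$

We turn to general convex functions.

**Assumption 3.2** *The function $f$ is convex. There are a minimizer $x_*$, a number $r>0$ and an exponent $p\in(1,\infty]$ such that*
$$\|x-x_*\|\le r\,(f(x)-f_*)^{1/p}\quad\text{whenever } f(x)\le f(x_0).$$

For $p=\infty$ the right side is $r$. The assumption then says only that the initial level set is bounded, and the minimizer need not be unique. Put
$$\rho(\delta)=r\delta^{1/p},\qquad B(\delta)=\rho(\delta)/\delta.$$
The function $\rho$ is nondecreasing and $B$ is decreasing.

Let $0<\delta\le\delta_0$ and $\lambda\ge\delta$. If $f(y)-f_*\le\lambda$, then by convexity the point $x_*+(\delta/\lambda)(y-x_*)$ has value at most $f_*+\delta$. Therefore
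$$f(y)-f_*\le\lambda\ \Longrightarrow\ \|y-x_*\|\le\lambda B(\delta).\tag{3.2}$$
Taking $\lambda=f(y)-f_*$ and using $f(y)-f_*\le\|g(y)\|\,\|y-x_*\|$, we see that $1/\|g(y)\|\le B(\delta)$ whenever $f(y)-f_*\ge\delta$. With Lemma 2.2 (i), this gives
$$\|w_0\|\le B(\delta_0),\qquad\|w_k^+-w_k\|\le B(\delta_{k+1})\quad\text{if }\delta_{k+1}>0.\tag{3.3}$$

The next lemma plays the role usually held by the Zoutendijk condition. It bounds $\sum\gamma_iu_i$, whose terms are bounded below at halvings by Lemma 2.2 (iii).

**Lemma 3.3** *Suppose that Assumptions 2.1 and 3.2 hold. Let $0<\delta\le\delta'\le\delta_0$, and put $b=\rho(\delta')/\delta$ and $\ell=1536\,\delta'/\delta+1$. Consider consecutive steps $i=a,\dots,c-1$ of one cycle such that*
$$\delta\le\delta_c\le\delta_a\le\delta'\quad\text{and}\quad\sum\tau_i\le48\delta'.$$
*Let $\Lambda$ be the largest of $\|w_a\|$ and the norms $\|w_i^+\|$. Then*
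$$\Lambda^2\le2^\ell\big(\|w_a\|^2+128b^2\big)\quad\text{and}\quad\sum\gamma_iu_i\le8\ell\,\Lambda(\Lambda+b).$$

**Proof.** In this proof $w_c$ stands for $w_{c-1}^+$. We claim that
$$\Lambda^2\le2\|w_a\|^2+128b^2\quad\text{and}\quad\sum\gamma_iu_i\le8\Lambda(\Lambda+b)\tag{3.4}$$
in two special cases.

The first case is $\sum\tau_i\le\delta/16$. Put $\Phi_i=\|w_i\|^2+(4/\delta)(x_i-x_*)^\top w_i$. Since $\delta_{i+1}\ge\delta$ and $4\tau_i\le\delta$, Lemma 2.2 (ii) and (iv) give
$$\Phi_{i+1}-\Phi_i\le\frac{4\tau_i}{\delta}\|w_i\|^2+\gamma_i\Big(4-2u_i+\frac{4\tau_i}{\delta}u_i-4\Big)\le\frac{4\tau_i}{\delta}\Lambda^2-\gamma_iu_i.$$
We sum these inequalities and use $\|x_i-x_*\|\le\rho(\delta')$. For $a\le k\le c$ this yields
$$\|w_k\|^2+\sum_{i=a}^{k-1}\gamma_iu_i\le\|w_a\|^2+8b\Lambda+\Lambda^2/4.$$
Taking $k=c$ gives the second inequality of (3.4). For the first, take $k$ with $\|w_k\|=\Lambda$ and use $8b\Lambda\le\Lambda^2/4+64b^2$.

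The second case is a single step of any length. By (3.3), $\Lambda\le\|w_a\|+b$, which gives the first inequality. Moreover $\sqrt{\gamma_a}=\|w_a^+-w_a\|\le2\Lambda$, so that
$$\gamma_au_a\le\gamma_a+\sqrt{\gamma_a}\,\|w_a\|\le6\Lambda^2.$$

In general, cut the steps into pieces by taking alternately a maximal block with $\sum\tau_i\le\delta/16$, possibly empty, and a single step. A block and the step after it have total length greater than $\delta/16$, so there are at most $\ell$ pieces. By (3.4), each piece at most doubles $\|w\|^2+128b^2$, and contributes at most $8\Lambda(\Lambda+b)$ to the sum. $\square$

We next show that the restarts keep the direction below a multiple of $B(\delta_k)$, although the algorithm knows neither $B$ nor $\delta_k$. Let $k_0=0$, and let cycle $m\ge1$ consist of the steps $k_{m-1},\dots,k_m-1$. Let $\Omega_m$ be the value given to $\Omega$ when this cycle closes, with $\Omega_0=\|w_0\|$. Note that $\Omega_m\ge2\Omega_{m-1}$.

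**Proposition 3.4** *Suppose that Assumptions 2.1 and 3.2 hold. There is a constant $K$, depending only on $p$, such that $\Omega_m\le K\,B(\delta_{k_m})$ whenever $\delta_{k_m}>0$.*

**Proof.** Put $K_m=\Omega_m/B(\delta_{k_m})$. By (3.3), $K_0\le1$. Fix $m\ge1$, and write $j=k_{m-1}$ and $k=k_m$. Again by (3.3), $\Omega_m\le2\Omega_{m-1}+B(\delta_k)$. Hence
$$K_m\le2K_{m-1}\frac{B(\delta_j)}{B(\delta_k)}+1\le2K_{m-1}+1.\tag{3.5}$$

Call cycle $m$ *good* if it satisfies (3.1) or if $w_j=0$. We claim that a good cycle satisfies
$$K_m\le K_{m-1}/4+C_1,\tag{3.6}$$
where $C_1\ge1$ depends only on $p$.

Define $\Gamma$ by $\Gamma^{1-1/p}=8$. If $\delta_k\le\delta_j/\Gamma$, then $B(\delta_k)\ge8B(\delta_j)$ and (3.6) follows from (3.5). So assume $\delta_k>\delta_j/\Gamma$, and put $b=\rho(\delta_j)/\delta_k$. Since $B(\delta_j)\le B(\delta_k)\le b\le\Gamma B(\delta_k)$, it suffices to bound $\Omega_m/b$ in terms of $p$.

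Suppose first that (3.1) holds. Adding the subgradient inequalities at the points $\bar x_i$, with weights $\gamma_i$, gives
$$Sf_*\ge Sf(x_k)+q^\top(x_*-x_j).$$
Here $q=w_j-w_{k-1}^+$, so $\|q\|\ge\Omega_m-\Omega_{m-1}\ge\Omega_m/2$. Therefore
$$\delta_k\le\rho(\delta_j)\|q\|/S\le2\rho(\delta_j)/\|q\|,$$
and $\Omega_m\le4b$.

Suppose now that $w_j=0$. By Proposition 2.3 (ii), the steps of the cycle with $t_i>16\delta_j$ come first and are halvings. They are all null steps. Indeed, the first has $e=0$, and an interpolation step cannot follow a null step.

Consider one of these null steps. If $\bar\sigma_i\ge1/2$, then $\|w_i^+\|\le\|w_i\|$ by Lemma 2.2 (ii). If $\bar\sigma_i<1/2$, convexity gives $f(\bar x_i)-f_*\le\delta_j+t_i/2\le t_i$. By (3.2), both $\bar x_i$ and $x_i$ then lie within $t_iB(\delta_j)$ of $x_*$. So $\|w_i\|\le2b$, and $\|w_i^+\|\le3b$ by (3.3). Thus the direction has norm at most $3b$ throughout these steps.

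The remaining steps of the cycle, if any, satisfy $\sum\tau_i\le48\delta_j$. Lemma 3.3 with $\delta=\delta_k$ and $\delta'=\delta_j$ gives $\Omega_m^2\le137\cdot2^{\ell}b^2$, where $\ell\le1536\Gamma+1$. This proves (3.6).

A cycle that is not good ends with a restart, so the next cycle is good. By induction, (3.5) and (3.6) give $K_m\le3C_1$ after every good cycle, and $K_m\le7C_1$ after every cycle. $\square$

**Theorem 3.5** *Suppose that Assumptions 2.1 and 3.2 hold, and let $0<\varepsilon<\delta_0$. Put*
$$Q(\delta)=\Big(\frac{M\rho(\delta)^{1+\nu}}{\delta}\Big)^{2/(1+3\nu)}.$$
*The FR algorithm finds a point with $f(x)-f_*\le\varepsilon$ in at most*
$$C\Big(\sum_{l\ge0:\ 2^{-l}\delta_0>\varepsilon}Q(2^{-l}\delta_0)+\big|\log_2(t_0/\delta_0)\big|\Big)$$
*evaluations of $(f,g)$, where $C$ depends only on $p$.*

**Proof.** Below, $C$ denotes various constants that depend only on $p$. By Proposition 2.3 (iii), it suffices to count the halvings among the steps with $\delta_k>\varepsilon$.

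Each $\delta\in(0,\delta_0]$ is the value of $f-f_*$ at some point. Inequality (2.2) at $x_*$, with the subgradient $0$, then gives $\delta\le M\rho(\delta)^{1+\nu}$. So $Q\ge1$, and the sum in the statement is at least $\lceil\log_2(\delta_0/\varepsilon)\rceil$.

By Proposition 2.3 (i), the number of steps with $\delta_k>\varepsilon$ and $t_k>16\delta_k$ is at most
$$1+\log_2(\delta_0/\varepsilon)+\log^+(t_0/\delta_0).$$
This is within the stated bound.

Now fix a level $\delta'=2^{-l}\delta_0>\varepsilon$. Consider the steps with $\delta'/2<\delta_k\le\delta'$, and let $j$ be the first of them. Discard the step with $\delta_{k+1}\le\delta'/2$, if there is one. Discard also the steps with $t_k>16\delta_j$, which have just been counted. By Proposition 2.3 (ii), the remaining steps form an interval $I$ with
$$\sum_{k\in I}t_k\le44\delta',\qquad\sum_{k\in I}\tau_k\le48\delta'.\tag{3.7}$$
If $I$ is infinite, we argue on an arbitrary finite initial part of it.

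Cut $I$ at the ends of the cycles. Apply Lemma 3.3 to each part with $\delta=\delta'/2$, so that $b=2B(\delta')$ and $\ell=3073$. A part that closes cycle $m$ has $\Lambda=\Omega_m$, which is at most $Kb$ by Proposition 3.4. These values at least double from one part to the next. A final part that closes no cycle has $\Lambda\le2Kb$. The values of $\Lambda$ therefore add up to at most $4Kb$, and
$$\sum_{k\in I}\gamma_ku_k\le C\,B(\delta')^2.\tag{3.8}$$

Let $\theta=2\nu/(1+\nu)\in[0,1]$. Since $u_k\ge1$, Lemma 2.2 (iii) shows that every halving satisfies
$$t_k^{-\theta}\le4M^{2/(1+\nu)}\gamma_ku_k.$$
Suppose that $I$ contains $h\ge1$ halvings. By Jensen's inequality, (3.7) and (3.8), with sums over these halvings,
$$h^{1+\theta}\le\Big(\sum t_k\Big)^{\theta}\sum t_k^{-\theta}\le C\,M^{2/(1+\nu)}\rho(\delta')^2\,(\delta')^{\theta-2}.$$
Since $1+\theta=(1+3\nu)/(1+\nu)$ and $2-\theta=2/(1+\nu)$, this gives $h\le C\,Q(\delta')$. Summing over the levels completes the proof. $\square$

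**Corollary 3.6** *Under the assumptions of Theorem 3.5, and apart from the additive term $O(|\log(t_0/\delta_0)|)$, the number of evaluations is as follows. The constants depend only on $p$ and $\nu$.*

*(i) If $p=1+\nu$, it is $O\big((Mr^{p})^{2/(1+3\nu)}\lceil\log_2(\delta_0/\varepsilon)\rceil\big)$. In particular, for a $\mu$-strongly convex function with an $L$-Lipschitz gradient, it is*
$$O\big(\sqrt{L/\mu}\,\lceil\log_2(\delta_0/\varepsilon)\rceil\big).$$

*(ii) If $1+\nu<p\le\infty$, it is*
$$O\Big(\big(Mr^{1+\nu}\,\varepsilon^{(1+\nu)/p-1}\big)^{2/(1+3\nu)}\Big).$$
*In particular, for $p=\infty$ it is $O(\sqrt{Mr^2/\varepsilon})$ when $\nu=1$, and $O(M^2r^2/\varepsilon^2)$ when $\nu=0$.*

**Proof.** In case (i) the function $Q$ is constant. A strongly convex function satisfies Assumption 3.2 with $p=2$ and $r^2=2/\mu$. In case (ii) the sum is geometric and its last term is at most $Q(\varepsilon)$. $\square$

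The case $p<1+\nu$ cannot occur, because $Q\ge1$. The orders in Corollary 3.6 are those of the optimal methods of Nemirovskii and Nesterov [16], which are tuned to the constants of the class. The bound for smooth strongly convex functions matches the lower bound of [17]. For $p=\infty$, our bounds involve the radius $r$ of the initial level set, whereas those of [11, 18, 19] involve only $\|x_0-x_*\|$.

The same algorithm also converges without convexity. As in [1], stationarity is obtained at the intermediate points.

**Theorem 3.7** *Suppose that Assumption 2.1 holds with $\nu>0$, and let $\varepsilon>0$. If the gradient has norm greater than $\varepsilon$ at $x_0,\bar x_0,\dots,\bar x_{N-1}$, then*
$$N\le2112\,M^{1/\nu}\delta_0\,(2/\varepsilon)^{(1+\nu)/\nu}+4\big|\log_2(t_0/\delta_0)\big|+6.$$
*In particular, either the algorithm stops at a stationary point, or $\liminf\|\bar g_k\|=0$.*

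**Proof.** We may assume $N\ge1$. Replacing a direction by $0$ does not increase its norm. Summing Lemma 2.2 (ii) therefore gives
$$\sum_{k<N}\gamma_ku_k\le\tfrac12\|w_0\|^2+2\sum_{k<N}\gamma_k\le3N/\varepsilon^2.$$

Put $t_\varepsilon=M^{-1/\nu}(\varepsilon/2)^{(1+\nu)/\nu}$. Since $(1+\nu)/\nu\ge2$, Lemma 2.2 (iii) shows that $\gamma_ku_k\ge t_\varepsilon/(\varepsilon^2t_k)$ at every halving. Hence at most $N/4$ halvings have $t_k\le t_\varepsilon/12$.

By Proposition 2.3 (ii) with $j=0$, at most $528\,\delta_0/t_\varepsilon$ steps have $t_\varepsilon/12<t_k\le16\delta_0$, and at most $\log^+(t_0/\delta_0)$ steps have $t_k>16\delta_0$. Proposition 2.3 (iii) now gives
$$N\le N/2+1056\,\delta_0/t_\varepsilon+2\big|\log_2(t_0/\delta_0)\big|+3,$$
which is the stated bound. $\square$

For $\nu=1$, the order $M\delta_0/\varepsilon^2$ matches the lower bound of [2].

## 4 Conclusion

Once the line search may choose the point at which the gradient is taken, the restarted FR recurrence becomes an accelerated method. It needs no problem constant, and it remains linear CG on convex quadratics. Under Assumptions 2.1 and 3.2 it adapts to every Hölder exponent and every growth exponent $p>1$, with no extra logarithmic factor. For nonconvex functions that are bounded below and have a Lipschitz gradient, it has the optimal order of complexity.

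The results concern orders of complexity in exact arithmetic. The constant produced by Lemma 3.3 is very large, and we report no numerical experiments, so the practical value of the rules is untested. The analysis does not cover sharp growth ($p=1$) at its optimal rate, nor growth measured by the distance to a set of several minimizers. It also leaves open whether $r$ can be replaced by $\|x_0-x_*\|$ when $p=\infty$.
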